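# A Separation Principle for Momentum-based Control of Humanoid Robots with Fixed Rigid Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum-based controllers give priority to the momentum of a humanoid and regulate its posture with the remaining freedom. Nava, Romano, Nori and Pucci proved local asymptotic stability for one contact and a constant reference, after adding an orientation term to the momentum loop. We show that this loop can be left untouched. The robot is exactly modelled, has no actuator limits, keeps any fixed set of rigid contacts, and moves in an open set of nonsingular postures.

We construct a sampled postural law, with one period of reference preview, that bounds the full tracking error by the square root of an exponentially fading measure of the initial and momentum errors. Such a bound is achievable on all compact sets if and only if the level sets of the center of mass are connected and a curvature condition holds. The square root is optimal. Under these two conditions, the region of attraction is the largest that the momentum loop permits. The curvature condition holds at every nonsingular posture of a robot with six ideal ball joints that carry no contact, whatever the link masses.

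## I. INTRODUCTION

A humanoid robot can steer its momentum only through its contacts, and the contacts can supply only a limited set of wrenches. Many balancing controllers therefore choose the contact wrenches first, so as to regulate the momentum [2], [3], [4]. A *postural task* then uses the remaining torques. The weak point of this scheme is that the momentum may converge while the joints drift.

Nava, Romano, Nori and Pucci [1] exhibited this drift numerically. They added an *orientation term* to the angular momentum loop, changed the postural gains, and proved local asymptotic stability [1, Lemma 2]. Their result assumes a single contact, zero desired momentum and a rank condition, and it does not address limits on the contact wrench. They concluded that orientation terms are necessary. They left open the case of several contacts, as well as an analysis of the two tasks as a cascade.

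The multi-contact closed loop was later linearized for gain tuning [5]. Controllers that respect the contact constraints were given in [6], with stability results for the momentum variables. Stable tracking is known for hierarchies of tasks that are functions of the configuration [7], [8]. Angular momentum is in general not the derivative of such a function [11], [12]. For this reason, other designs regulate the orientation of a link [9] or an approximate whole-body orientation [10]. Each orientation term makes the contact wrench depend on the posture, so contact feasibility can no longer be decided from the momentum dynamics alone.

The lack of integrability can also be exploited: a falling cat reorients itself with zero angular momentum [13]. Nonholonomic systems of this kind cannot be stabilized by smooth static feedback [14], [15], but they can by periodically replanned oscillations [16], [17], [18]. Related methods handle drift, or reach a neighborhood of a curve [19], [20]. Asymptotic tracking of arbitrary feasible references is harder and meets known obstructions [21]. We borrow the replanned loops from these works. From second-order controllability theory we borrow the idea of working in the kernel of the first variation [22, Ch. 20].

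We make three contributions, for exactly modelled robots with fixed rigid contacts and no actuator limits.

1. We characterize the sets of nonsingular postures on which the postural task can be designed independently of the momentum task, with the optimal error estimate (Theorem 1). The result covers several contacts, time-varying references with bounded velocity and acceleration, and bounded disturbances.
2. On these sets, one postural law makes the whole state converge whenever the momentum loop converges with the center of mass within reach (Theorem 2). It does not alter the contact wrenches.
3. We verify the required curvature condition for robots with six ideal ball joints that carry no contact, for any link masses (Lemma 4).

The theorems also allow orientation terms about any chosen axes. When they are allowed about all three, as in [1], no curvature condition is needed. Every robot covered by [1, Lemma 2] is thus covered here.

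Section II presents the model and the two-layer strategy. Section III proves limits on what postural laws can achieve. Section IV gives the control law and the main results, and Section V applies them to humanoids. The proof of Theorem 1 is in the Appendix.

## II. BACKGROUND

### A. Notation

- $m$ is the mass of the robot, $c\in\mathbb R^3$ its center of mass, and $g$ the gravitational acceleration.
- $e_i$ is the $i$-th canonical vector, $1$ an identity matrix, and $\dagger$ the pseudoinverse.
- The bracket of two vector fields is $[X,Y]=(\partial_qY)X-(\partial_qX)Y$.
- $\beta:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### B. Modelling

The robot is a tree of $n+1$ rigid links, with configuration $q\in\mathbb R^3\times SO(3)\times\mathbb R^n$. Listing the entries of the rotation matrix, we regard $q$ as a point of $\mathbb R^p$, with $p=n+12$. Finitely many frames or points of the robot are held fixed by contacts.

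We use the velocity $\nu=(\mathrm v_{\mathcal B},\dot q_j)$ of [1, Lemma 1], for which the mass matrix is $M=\operatorname{diag}(M_b,M_j)>0$. The dynamics are
$$M\dot\nu+h=B\tau+J^\top f,\qquad J\nu=0. \tag{1}$$
Here $h=(h_b,h_j)$ collects the Coriolis and gravity terms, $B\tau=(0,\tau)$, $J=[J_b\ \ J_j]$ stacks the contact Jacobians, and $f$ stacks the contact wrenches. The momentum $H=(H_L,H_\omega)=M_b\mathrm v_{\mathcal B}$ satisfies
$$m\dot c=H_L,\qquad \dot H=J_b^\top f-mge_3. \tag{2}$$
Since the contacts are fixed, $J_b$ depends only on $c$.

A *posture* is a configuration that satisfies the contacts. It is *regular*, or nonsingular, if $J_b$ has rank six and $\Lambda=J_jM_j^{-1}$ has full row rank. On one foot $J_b$ is invertible, and this is the rank condition of [1].

The regular postures form an embedded submanifold of $\mathbb R^p$. We fix a nonempty open subset $\mathcal U$ of it, in which the robot must remain. This set may encode joint limits and collision avoidance, and it need not admit global coordinates.

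### C. The two-layer control strategy

Fix a full row rank matrix $E\in\mathbb R^{\kappa\times3}$, with $0\le\kappa\le3$. The first task controls
$$H_E:=(H_L,EH_\omega)=A(q)\dot q.$$
The main case is $E=1$, $\kappa=3$, in which $H_E=H$.

The map $A(q):T_q\mathcal U\to\mathbb R^{3+\kappa}$ is onto, because $J_j\dot q_j=-J_b\mathrm v_{\mathcal B}$ is solvable for every $\mathrm v_{\mathcal B}$. In particular, $c:\mathcal U\to\mathbb R^3$ is a submersion. Define
$$\mathcal D_q=\ker A(q)\ \subset\ \mathcal F_q=\{\dot q\in T_q\mathcal U:\dot c=0\}.$$
Let $P(q)$ and $Q(q)$ be the orthogonal projectors of $\mathbb R^p$ onto $\mathcal D_q$ and $\mathcal F_q$, and let $G=A^\dagger$. These matrices are smooth, and we extend them smoothly to a tubular neighborhood $\mathcal O$ of $\mathcal U$. Every motion satisfies
$$\dot q=G(q)H_E+P(q)\dot q. \tag{3}$$

**Lemma 1.** *Given a state in $T\mathcal U$, a command $\dot H_E^*$ and a vector $a\in\mathbb R^p$, exactly one acceleration compatible with the contacts satisfies $\dot H_E=\dot H_E^*$ and $P\ddot q=Pa$. Let $f$ be any solution of (2) for this acceleration. Then the acceleration and the wrench $f$ are produced by*
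$$\tau=\Lambda^\dagger\big(JM^{-1}(h-J^\top f)-\dot J\nu\big)+(1-\Lambda^\dagger\Lambda)\tau_0,\qquad \tau_0=h_j-J_j^\top f+M_j\ddot q_j. \tag{4}$$

*Proof.* The compatible accelerations form an affine space parallel to $T_q\mathcal U$, and $(A,P)$ maps $T_q\mathcal U$ isomorphically onto $\mathbb R^{3+\kappa}\times\mathcal D_q$. This gives the first claim.

The triple $(\dot\nu,f,\tau_0)$ satisfies (1). Multiplying (1) by $JM^{-1}$ gives $\Lambda\tau_0=JM^{-1}(h-J^\top f)-\dot J\nu$, so $\tau=\tau_0$. The torque determines $(\dot\nu,f)$, since $JM^{-1}J^\top$ is invertible. ∎

The first formula in (4) is the torque law of [1]. By Lemma 1, it suffices to study
$$\dot H_E=\dot H_E^*,\qquad P\ddot q=P(a+\Delta), \tag{5}$$
where we have added an unknown disturbance $\Delta(t)$.

A *postural law* computes $a$ from the reference and from the present and past states. If $\kappa=3$, the wrench $f$ is chosen from $c$ and $\dot H^*$ alone, and the postural law has no effect on it. If $\kappa<3$, the postural law determines the other $3-\kappa$ components of $\dot H_\omega$, which then act as orientation terms.

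### D. Motions with zero momentum

For $X\in T_q\mathcal U$, let $X(x)\in\mathbb R^3$ be the corresponding velocity of the material point located at $x$. Define
$$\Omega_q(X,Y)=\int X(x)\times Y(x)\,\mathrm dm(x).$$

**Assumption 1.** The level sets of $c$ in $\mathcal U$ are connected.

**Assumption 2.** At each $q\in\mathcal U$, the vectors $E\,\Omega_q(X,Y)$ with $X,Y\in\mathcal D_q$ span $\mathbb R^\kappa$.

Assumption 2 is the curvature condition, and it is void for $\kappa=0$. On a level set of $c$, the angular momentum is the vector-valued one-form $\int(x-c)\times\mathrm dx\,\mathrm dm$, whose exterior derivative is $2\Omega$. For vector fields $X,Y$ in $\mathcal D$, Cartan's formula then gives
$$EH_\omega([X,Y])=-2E\,\Omega(X,Y).$$
The map $EH_\omega$ sends $\mathcal F_q$ onto $\mathbb R^\kappa$, with kernel $\mathcal D_q$. Writing $P_i$ for the columns of $P$, we see that Assumption 2 is equivalent to
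$$\operatorname{span}\{P_i(q),\,[P_i,P_j](q)\}=\mathcal F_q. \tag{6}$$

## III. OBSTRUCTIONS TO STABLE ZERO DYNAMICS

In this section $\kappa\ge1$ and $q^d\in\mathcal U$ is constant. The *zero dynamics* are the restriction of (5), with $\dot H_E^*=0$ and $\Delta=0$, to the invariant manifold $c(q)=c(q^d)$, $\dot q\in\mathcal D_q$.

Take local coordinates $z$ on the level set of $c$, centered at $q^d$, and write $EH_\omega=\Theta(z)\dot z$. The matrix $\Theta$ has rank $\kappa$, and the zero dynamics satisfy $\Theta(z)\dot z=0$.

### A. Static postural laws

**Lemma 2.** *No $C^1$ law $a=a(q,\dot q)$ makes $(q^d,0)$ an asymptotically stable equilibrium of the zero dynamics.*

*Proof.* We use the argument of [15]. By Brockett's theorem [14], a $C^1$ vector field maps each neighborhood of an asymptotically stable equilibrium onto a set containing a neighborhood of zero. Choose $z_0$ with $\Theta(0)z_0\neq0$. Then $\Theta(z)z_0\ne0$ near $z=0$, so there $\dot z$ is never a nonzero multiple of $z_0$. This contradicts Brockett's condition. ∎

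The conclusion of [1] that orientation terms are necessary is therefore correct for smooth static postural laws.

### B. Arbitrary postural laws

**Lemma 3.** *Let $C,\mu>0$ and $\gamma\ge1/2$. Suppose that from every small $z(0)$ there starts a $C^1$ curve with $\Theta(z)\dot z=0$ and*
$$|z(t)|+|\dot z(t)|\le C|z(0)|^\gamma\,\mathrm e^{-\mu t}.$$
*Then $\gamma=1/2$, and the condition of Assumption 2 holds at $q^d$.*

*Proof.* Take $u\in\mathbb R^\kappa\setminus\{0\}$ and $z(0)=\epsilon z_0$, with $\Theta(0)z_0=u$. The variable $y=\Theta(0)z$ tends to zero and satisfies $\dot y=(\Theta(0)-\Theta(z))\dot z$. Hence
$$|y|+|\dot y|=O(\epsilon^{2\gamma}\mathrm e^{-2\mu t}).$$
Since $y(0)=\epsilon u$, letting $\epsilon\to0$ gives $\gamma=1/2$.

If the condition fails, choose $u$ so that $u^\top E\Omega$ vanishes on $\mathcal D_{q^d}=\ker\Theta(0)$. Expand
$$0=u^\top\Theta(z)\dot z=u^\top\dot y+z^\top(Z_s+Z_a)\dot z+O(|z|^2|\dot z|),$$
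with $Z_s$ symmetric and $Z_a$ skew-symmetric. Taking the exterior derivative of the one-form $u^\top\Theta$ at the origin gives $X^\top Z_aY=u^\top E\Omega(X,Y)$. This vanishes for $X,Y\in\ker\Theta(0)$, so
$$z^\top Z_a\dot z=O(|y||\dot z|+|z||\dot y|).$$
Thus $\psi=u^\top y+\frac12z^\top Z_sz$ satisfies $\dot\psi=O(\epsilon^{3/2}\mathrm e^{-3\mu t})$ and tends to zero. It follows that $\psi(0)=O(\epsilon^{3/2})$. But $\psi(0)=\epsilon|u|^2+O(\epsilon^2)$, a contradiction. ∎

## IV. CONTROL DESIGN

Let $q^d(t)$ be a reference in $\mathcal U$, with center of mass $c^d$ and momentum $H_E^d$. Set $\tilde q=q-q^d\in\mathbb R^p$.

### A. The postural law

Fix a period $T$, a threshold $r$ and a gain $k_v$, all positive. At the time $t_k=kT$, the controller records $q_k=q(t_k)$, $\tilde q_k=\tilde q(t_k)$ and $s_k=P(q_k)\dot{\tilde q}(t_k)$. It then selects a *maneuver*, which is a smooth map $U_k:[0,1]\to\mathbb R^p$ whose derivatives vanish at both ends.

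Let $\sigma=(t-t_k)/T$, and let a prime denote differentiation in $\sigma$. On $[t_k,t_{k+1})$, apply
$$v=\dot q^d+(1-\beta(\sigma))s_k+T^{-1}U_k'(\sigma),\qquad a=\dot v-(\dot P+k_v1)(\dot q-v). \tag{7}$$

*1) Small errors.* Suppose that $|\tilde q_k|\le r$. The desired displacement is $\delta=-Q(q_k)\tilde q_k$. By (6), we can write
$$\delta=b+\sum_{i<j}\lambda_{ij}[P_i,P_j](q_k),\qquad b\in\mathcal D_{q_k}. \tag{8}$$
Choose the solution with the least $|\lambda|$. If $\kappa=0$, then $\lambda=0$.

Let $\ell:[0,1]\to\mathbb R^p$ run successively, in equal times, through the circles
$$\sqrt{|\lambda_{ij}|/\pi}\,\big[(\cos2\pi\beta-1)e_i+\operatorname{sgn}(\lambda_{ij})\sin(2\pi\beta)\,e_j\big],\qquad i<j,$$
and extend $\ell$ by zero outside $[0,1]$. The maneuver contains $p+1$ scaled copies of this loop:
$$U_k=\beta b+\Gamma,\qquad \Gamma(\sigma)=\sum_{l=0}^{p}\alpha_l\,\ell\big((p+1)\sigma-l\big),\qquad|\alpha|=1.$$
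For every unit vector $\alpha$, the curve $\Gamma$ starts and ends at zero, and
$$\int_0^1\Gamma_i\Gamma_j'\,\mathrm d\sigma=-\int_0^1\Gamma_j\Gamma_i'\,\mathrm d\sigma=\lambda_{ij},\qquad i<j. \tag{9}$$

The loop has amplitude of order $|\tilde q_k|^{1/2}$. Along a moving reference, its first-order effect could therefore exceed the error to be corrected. We use $\alpha$ to cancel this effect. Define
$$\phi(t,x)=G(x)H_E^d(t)+P(x)\dot q^d(t),\qquad F(t)=\partial_x\phi(t,q^d(t)),$$
and consider
$$\xi'=TF\xi+P(q^d)\Gamma',\qquad\xi(0)=0. \tag{10}$$
The condition $\xi(1)=0$ consists of $p$ homogeneous linear equations in the $p+1$ entries of $\alpha$. We take any unit solution. This is the only step that uses a preview of the reference, over $[t_k,t_{k+1}]$.

*2) Large errors.* If $|\tilde q_k|>r$, the maneuver comes from a finite library, constructed in the Appendix. It moves the robot along $\mathcal D$ towards the posture closest to $q^d(t_k)$, among those in a fixed compact set that have the current center of mass.

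### B. Stability of the cascade

Let $\mathcal K\subset\mathcal U$ be compact and $R>0$. The data of a tracking problem are *admissible* on $[0,t^*]$ if:

- $q^d:[0,\infty)\to\mathcal K$ is $C^2$, with $|\dot q^d|,|\ddot q^d|\le R$;
- $q(0)\in\mathcal K$ and $|\dot q(0)|\le R$;
- $\dot H_E^*$ and $\Delta$ are piecewise continuous, and on $[0,t^*]$ one has $c(t)\in c(\mathcal K)$, $|H_E|\le R$ and $|\Delta|\le R$.

The signals $c$ and $H_E$ are obtained by integrating the command, so admissibility does not involve the postural law. The command may come from any controller. For $\mu>0$, define
$$w=|c-c^d|+|H_E-H_E^d|+|\Delta|,$$
$$\chi(t)=\mathrm e^{-\mu t}\big(|\tilde q(0)|+|\dot{\tilde q}(0)|\big)+\sup_{0\le\theta\le t}\mathrm e^{-\mu(t-\theta)}w(\theta).$$

The two tasks are *separable with exponent* $\gamma$ if, for all $\mathcal K$, $R$ and $\mu$, there are a postural law, a compact set $\mathcal K'\subset\mathcal U$ and a constant $C_*$ with the following property. For every $t^*$ and all admissible data, the solution of (5) exists on $[0,t^*]$, keeps $q$ in $\mathcal K'$, and satisfies
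$$|\tilde q(t)|+|\dot{\tilde q}(t)|\le C_*\chi(t)^\gamma. \tag{11}$$

**Theorem 1.** *Let $\mathcal U$ be an open set of regular postures. Let $\gamma=1$ if $\kappa=0$, and $\gamma=1/2$ if $\kappa\ge1$. The two tasks are separable with exponent $\gamma$ if and only if Assumptions 1 and 2 hold. They are never separable with a larger exponent.*

*Under these assumptions, the law (7), with suitable $r$, $T$ and library, achieves (11) and also*
$$|\ddot{\tilde q}(t)|\le C_*\big(\chi(t)^\gamma+|\dot H_E^*(t)-\dot H_E^d(t)|\big). \tag{12}$$

The proof is given in the Appendix. By (12), convergence is not obtained through persistent vibration: the accelerations of the maneuvers vanish with the error.

As an example, take $\kappa=3$ and the classical command without orientation terms,
$$\dot H^*=\dot H^d-K_p(H-H^d)-\big(mK_i^L(c-c^d),\,0\big),$$
with symmetric positive definite gains. This linear loop is exponentially stable, as LaSalle's principle shows for $|H-H^d|^2+m^2(c-c^d)^\top K_i^L(c-c^d)$. By Lemma 2, no smooth static postural law stabilizes a posture under this command. By Theorem 1, the law (7) does so, with exponential convergence. If the center of mass oscillates within $c(\mathcal K)$ while $q^d$ is constant, as in the simulations of [1], then (11) bounds the joint error for all time.

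**Remark 1.** Every regular posture has a neighborhood that satisfies Assumption 1, namely a box in coordinates whose first three entries are $c$. With $\kappa=0$ and a linear controller for the center of mass, Theorem 1 therefore gives exponential stability under the rank condition of [1] alone. It does so for several contacts and for moving references.

More generally, let the rows of $E$ be a basis of the span of $\Omega_q(X,Y)$ over the velocities with $H=0$. Then Assumption 2 holds near $q$, and orientation terms are used only about the remaining axes.

### C. The region of attraction

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\Delta=0$, and fix $\mu>0$. Let $q^d$ be a $C^2$ reference in a compact subset of $\mathcal U$, with bounded velocity and acceleration. There is one postural law such that, for every initial state in $T\mathcal U$ and every piecewise continuous command that keeps $c(t)$ in $c(\mathcal U)$:*

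1. *the solution exists for all time and $q$ remains in $\mathcal U$;*
2. *$(\tilde q,\dot{\tilde q})\to0$ if and only if $w\to0$;*
3. *if $w=O(\mathrm e^{-\mu_1t})$ with $0<\mu_1\le\mu$, then $|\tilde q|+|\dot{\tilde q}|=O(\mathrm e^{-\gamma\mu_1t})$;*
4. *estimate (11) holds with a fixed constant whenever the initial error and $\sup w$ are small enough.*

*Proof.* Exhaust $\mathcal U$ by compact sets $\mathcal K^i\subset\operatorname{int}\mathcal K^{i+1}$, with the closure of the reference in $\operatorname{int}\mathcal K^1$. Let $R_i$ increase to infinity, with $R_1$ larger than the suprema of $|\dot q^d|$, $|\ddot q^d|$ and $|H^d_E|$. Since $c$ is an open map, the sets
$$\mathcal V_i=c(\operatorname{int}\mathcal K^i)\times\{|H_E|<R_i\}$$
form an increasing open cover of $c(\mathcal U)\times\mathbb R^{3+\kappa}$.

Take the least $i$ such that $q\in\operatorname{int}\mathcal K^i$ and $|\dot q|,|H_E|<R_i$. Run the law of Theorem 1 for $(\mathcal K^i,R_i,\mu)$. If $(c,H_E)$ leaves $\mathcal V_i$, restart with the same rule. The data are admissible between restarts, and each restart increases $i$.

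On a bounded time interval, $(c,H_E)$ stays in a compact subset of $c(\mathcal U)\times\mathbb R^{3+\kappa}$, hence in one $\mathcal V_i$. There are thus finitely many restarts on that interval, which proves 1).

If $w\to0$, the same argument applies on $[0,\infty)$. Using (11) after the last restart proves 3) and the nontrivial implication of 2). In case 4), the index is $1$ and no restart occurs. ∎

Consider a momentum controller that uses only $t$, $c$, $H_E$ and its own internal states. By Theorem 2, the robot converges within $\mathcal U$ exactly from those states for which this reduced loop converges with $c\in c(\mathcal U)$. No postural law can enlarge this set, since none can change $(c,H_E)$. By 4), Lyapunov stability of the reduced loop also passes to the state of the robot.

## V. APPLICATION TO HUMANOID ROBOTS

### A. Robots that satisfy the curvature condition

An *ideal ball joint* consists of three consecutive revolute joints with concurrent, linearly independent axes and massless intermediate links. We assume that the link following it is a solid, so that its mass is not confined to a plane. The joint is *free* if the part of the robot beyond it has no contact.

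**Lemma 4.** *A robot with six free ideal ball joints satisfies the condition of Assumption 2 at every regular posture, for every $E$.*

*Proof.* The velocities with $H=0$ belong to $\mathcal D_q$ for every $E$. It thus suffices to find, for each unit vector $u\in\mathbb R^3$, two such velocities with $u^\top\Omega(X,Y)\ne0$.

Let $o_i$ be the center of the $i$-th ball joint, and let $\mathbf 1_i$ be the indicator of the part beyond it. For vectors $\omega_1,\dots,\omega_6$ orthogonal to $u$, set
$$X(x)=\sum_i\mathbf 1_i(x)\,\omega_i\times(x-o_i),\qquad Y(x)=\sum_i\mathbf 1_i(x)\,(u\times\omega_i)\times(x-o_i).$$
Both velocities respect the contacts. Their components orthogonal to $u$ are
$$X_\perp(x)=\sum_i\mathbf 1_i(x)\,\big(u^\top(x-o_i)\big)\,\omega_i\times u,\qquad Y_\perp=u\times X_\perp.$$

Requiring both momenta to vanish imposes twelve linear equations on twelve unknowns. Two of them are redundant, because $\int Y_\perp\,\mathrm dm=u\times\int X_\perp\,\mathrm dm$. There is therefore a nonzero solution, and it satisfies
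$$u^\top\Omega(X,Y)=\int u^\top(X_\perp\times Y_\perp)\,\mathrm dm=\int|X_\perp|^2\,\mathrm dm.$$

Among the joints with $\omega_i\ne0$, take one closest to the base. On the link that follows it, $X_\perp=(u^\top(x-o_i))\,\omega_i\times u$, which vanishes only on a plane. The integral is therefore positive. ∎

A humanoid with ideal ball joints at the waist, neck, shoulders and wrists meets this hypothesis on one foot or on two, whatever its link masses. The condition is open, so on compact sets of postures it survives small axis offsets and small intermediate masses.

### B. Balancing under contact constraints

Let $\kappa=3$ and let $q^d$ be constant. Denote by $\mathcal W(c)$ the set of net wrenches $J_b^\top f$ for which $f$ satisfies the unilateral, friction and center-of-pressure constraints. For $\omega_0>0$, let $\zeta=c+\dot c/\omega_0$ be the divergent component of motion [23], [24].

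**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\Delta=0$. Let $\Xi\subset\mathcal C\subset c(\mathcal U)$, with $\Xi$ and $\mathcal C$ convex and $c^d\in\Xi$. Suppose that, for some $\varepsilon>0$ and all $c\in\mathcal C$ and $\zeta\in\Xi$, the set $\mathcal W(c)$ contains the ball of radius $\varepsilon$ centered at*
$$\big(mge_3+m\omega_0^2(c-\zeta),\ 0\big). \tag{13}$$
*Apply the postural law of Theorem 2 and the command*
$$\dot H^*=(-\omega_0H_L,\,0)-\frac{\varepsilon\,y}{\sqrt{1+|y|^2}},\qquad y=\big(m\omega_0(\zeta-c^d),\,H_\omega\big).$$
*Then $(q^d,0)$ is stable. From every state in $T\mathcal U$ with $c(0)\in\mathcal C$ and $\zeta(0)\in\Xi$, the robot stays in $\mathcal U$ and converges exponentially to $(q^d,0)$, and $f$ can be chosen feasible at all times.*

*Proof.* One computes $\dot y=-\varepsilon y/\sqrt{1+|y|^2}$ and $\dot c=\omega_0(\zeta-c)$. This loop is stable and converges exponentially. The point $\zeta$ moves on the segment from $\zeta(0)$ to $c^d$, so it stays in $\Xi$. The point $c(t)$ is a convex combination of $c(0)$ and a point of that segment, so it stays in $\mathcal C$.

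Since $-\omega_0H_L=m\omega_0^2(c-\zeta)$, the required wrench lies within $\varepsilon$ of (13). Lemma 1 and Theorem 2 complete the proof. ∎

On flat ground, with $\zeta$ at height $g/\omega_0^2$, the center of pressure of (13) is the capture point. The capture-point test for a point mass, with a margin, thus becomes a guarantee for the full robot. No further bound is placed on the initial joint velocities or on the initial angular momentum.

## VI. CONCLUSIONS AND FUTURE WORKS

For fixed rigid contacts and regular postures, connected level sets and a curvature condition characterize when the momentum and postural tasks separate with the optimal estimate. Under these conditions no orientation term is needed. The robot then inherits the stability, the contact feasibility and the region of attraction of its momentum loop, as long as the center of mass stays within reach.

The analysis assumes an exact model, apart from the disturbance in (5), and imposes no torque or velocity limits. Large errors may call for fast maneuvers, and the library used for them comes from a compactness argument. We report no simulations or experiments. Actuator limits and changes of contact are the natural next questions.

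## APPENDIX: PROOF OF THEOREM 1

Steps 1 to 5 prove sufficiency. We first choose $r\le1$, then the library, and finally $T\le1$. Step 6 proves necessity.

### 1) Reduction to a first-order system

Let $s=P(\dot q-v)$ on $[t_k,t_{k+1})$. By (7), $s(t_k)=0$. Using (5), (7) and $s^\top P=s^\top$, we find
$$s^\top\dot s=s^\top\big(\dot P(\dot q-v)+P(\ddot q-\dot v)\big)=-k_v|s|^2+s^\top\Delta.$$
Hence $|s(t)|\le T\sup_{[t_k,t]}|\Delta|$. Since $v=\dot q^d$ at the end of the period, $s_{k+1}$ is the left limit of $s$ at $t_{k+1}$. In particular, $|s|\le R$ and $|s_k|\le2R$ for all $k$.

Equation (3) now reads
$$q'=P(q)U_k'+T\big[G(q)H_E+P(q)\dot q^d+(1-\beta)P(q)s_k+s\big]. \tag{14}$$
While $q$ stays in a given compact set, the bracketed term is bounded independently of $T$.

For $t\in[t_k,t_{k+1}]$, put $W=|s_k|+\sup_{[t_k,t]}w$, and let $W_k$ be its value for $t=t_{k+1}$. The quantity $W$ is bounded in terms of $\mathcal K$ and $R$. By (3), $\phi(t,q^d)=\dot q^d$. Subtracting the reference from (14) gives, on $[t_k,t]$,
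$$\tilde q'=P(q)U_k'+T\big(\phi(t,q)-\phi(t,q^d)\big)+O(TW). \tag{15}$$

### 2) Two geometric estimates

Let $\mathcal K_1$ be a compact neighborhood of $\mathcal K$ in $\mathcal U$. Choose $\epsilon_0>0$ so that the closed $\epsilon_0$-neighborhood of $\mathcal K_1$ in $\mathbb R^p$ lies in $\mathcal O$. Its intersection $\mathcal K_2$ with $\mathcal U$ is compact, because $\mathcal U$ is closed in $\mathcal O$. We will show by induction that $q_k\in\mathcal K_2$. This holds for $k=0$.

By admissibility, $\mathcal K_1$ contains postures with center of mass $c(t_k)$. Let $q_k^*$ be one that is closest to $q^d(t_k)$. Then
$$|q_k^*-q^d(t_k)|\le C_1|c(t_k)-c^d(t_k)|, \tag{16}$$
with $C_1$ depending only on $\mathcal K$ and $\mathcal K_1$. For small $|c-c^d|$, this follows from the implicit function theorem for the submersion $c$, applied uniformly on $\mathcal K$. Otherwise it follows from the boundedness of $\mathcal K_1$.

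Next, for $x,y\in\mathcal K_2$,
$$|(1-Q(x))(x-y)|\le C_2\big(|x-y|^2+|c(x)-c(y)|\big). \tag{17}$$
Indeed, local defining equations of $\mathcal U$, together with an extension of $c$, form a submersion whose differential at $x$ has kernel $\mathcal F_x$. Taylor's formula for this submersion gives (17) for nearby points. Compactness gives it in general.

### 3) Small errors

Suppose that $|\tilde q_k|\le r$, and put $\rho=|\tilde q_k|^{1/2}$. In this step, the constants in $O(\cdot)$ do not depend on $r$, $T$, $k$ or the admissible data.

The linear map $\lambda\mapsto(1-P)\sum\lambda_{ij}[P_i,P_j]$ has constant rank $\kappa$ by (6), so its pseudoinverse is continuous. Hence $|b|+|\lambda|=O(\rho^2)$, and $\Gamma$, $\Gamma'$, $\Gamma''$ are $O(\rho)$.

While $q$ is in the ball of radius $\epsilon_0$ centered at $q^d(t_k)$, equation (14) gives $q'=O(\rho+T)$. For small $r$ and $T$, both $q$ and $q^d$ therefore remain in this ball, at distance $O(\rho+T)$ from $q_k$. In particular $q\in\mathcal K_2$ throughout the period, and Taylor's formula applies with uniform constants.

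Gronwall's inequality in (15) gives $\tilde q=O(\rho+W)$. Since $W$ is bounded, $|\tilde q|^2=O(\rho^2+W)$.

Let $\eta=\tilde q-\xi$, with $\xi$ defined by (10). Then
$$\eta'=TF\eta+\big(P(q)-P(q^d)\big)\Gamma'+\beta'P(q)b+O(T\rho^2+W). \tag{18}$$
The second and third terms on the right are $O(\rho^2+W)$, and $|\eta(0)|=\rho^2$. Gronwall's inequality gives $\eta=O(\rho^2+W)$.

Equation (10) gives $\xi=O(\rho)$. Since $|q^d-q_k|=O(T+\rho^2)$, integrating it then gives $\xi=P(q_k)\Gamma+O(T\rho+\rho^3)$. Therefore
$$\tilde q=P(q_k)\Gamma+O(T\rho+\rho^2+W).$$
For each column of $P$, it follows that
$$
\begin{aligned}
P_j(q)-P_j(q^d)&=\partial_qP_j(q_k)\,\tilde q+O\big((\rho+T)|\tilde q|\big)\\
&=\sum_i\Gamma_i\,\partial_qP_j(q_k)P_i(q_k)+O(T\rho+\rho^2+W).
\end{aligned}
$$
Also $P(q)b=b+O((\rho+T)\rho^2)$, because $b\in\mathcal D_{q_k}$. Substituting into (18), we obtain
$$\eta'=\sum_{i,j}\Gamma_i\Gamma_j'\,\partial_qP_j(q_k)P_i(q_k)+\beta'b+O\big((\rho+T)\rho^2+W\big).$$

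Integrate over $[0,1]$. The terms with $i=j$ integrate to zero. By (9) and (8), the other explicit terms integrate to $\delta$. Since $\xi(1)=0$,
$$\tilde q_{k+1}=\eta(1)=\tilde q_k+\delta+O\big((\rho+T)\rho^2+W_k\big).$$
By (17), $\tilde q_k+\delta=(1-Q(q_k))\tilde q_k=O(\rho^4+W_k)$. Hence
$$|\tilde q_{k+1}|\le C_3(\sqrt r+T)|\tilde q_k|+C_3W_k. \tag{19}$$

We now fix $r\le\epsilon_0$, small enough for the confinement above and such that $C_3\sqrt r\le1/2$. We also require $C_3T\le1/4$.

### 4) Large errors

We use the Chow–Rashevskii theorem [22, Ch. 5]: if smooth vector fields on a connected manifold span every tangent space together with their iterated brackets, then any two points are joined by finitely many integral curves of these fields, each run forward or backward. By Assumption 1 and (6), it applies to the fields $P_i$ on each level set of $c$.

Consider the compact set of pairs $(x,y)\in\mathcal K_2\times\mathcal K_1$ with $c(x)=c(y)$. For each pair, take such a path from $x$ to $y$ and reparametrize each piece by $\beta$. This gives a maneuver $U$ that steers $q'=P(q)U'$ from $x$ to $y$ within $\mathcal U$.

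Fix a compact neighborhood of this path in $\mathcal U$, called its tube. By Gronwall's inequality, there is $\epsilon>0$ with the following property. A curve in $\mathcal U$ that starts within $\epsilon$ of $x$, and satisfies $|q'-P(q)U'|\le\epsilon$ while in the tube, stays in the tube and ends within $r/4$ of $y$.

The products of open balls $B(x,\epsilon)\times B(y,r/4)$ cover the set of pairs. Take a finite subcover. Its maneuvers form the library. Let $\mathcal K'$ be the union of their tubes and $\mathcal K_2$.

Now fix $T$ small enough for Step 3, and such that:

- on $\mathcal K'$, the last term of (14) is smaller than each of the finitely many $\epsilon$;
- $RT\le r/4$;
- $\frac34\mathrm e^{\mu T}<1$.

If $|\tilde q_k|>r$, the controller selects a maneuver whose product of balls contains $(q_k,q_k^*)$. The robot then stays in $\mathcal K'$, and $|q_{k+1}-q_k^*|\le r/2$. Thus $q_{k+1}\in\mathcal K_2$, which completes the induction. By (16),
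$$|\tilde q_{k+1}|\le\frac r2+C_1W_k+RT\le\frac34|\tilde q_k|+C_1W_k. \tag{20}$$

### 5) The stability estimate

From now on, constants may depend on $r$, $T$ and the library. Steps 3 and 4 keep $q$ in $\mathcal K'$, and (14) then bounds $\dot q$. The solution therefore exists on all of $[0,t^*]$.

The function $\mathrm e^{\mu t}\chi(t)$ is nondecreasing. Moreover, $|s_0|\le|\dot{\tilde q}(0)|$, and $|s_k|\le\sup_{[t_{k-1},t_k]}w$ for $k\ge1$ by Step 1. Hence $W\le C\chi(t)$.

By (19) and (20), in both cases,
$$|\tilde q_{k+1}|\le\tfrac34|\tilde q_k|+C\chi(t_{k+1}).$$
Iterating, and using $\chi(t_{k-l})\le\mathrm e^{\mu lT}\chi(t_k)$, we get
$$|\tilde q_k|\le C\chi(t_k)\sum_{l\ge0}\big(\tfrac34\mathrm e^{\mu T}\big)^l\le C'\chi(t_k).$$

It remains to bound the error between samples. In all cases,
$$|U_k'|+|U_k''|\le C|\tilde q_k|^\gamma.$$
For small errors this follows from Step 3, recalling that $\Gamma=0$ when $\kappa=0$. For large errors it holds because the library is finite and $|\tilde q_k|>r$.

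The map $\phi(t,\cdot)$ is Lipschitz on $\mathcal K'$, uniformly in $t$. Gronwall's inequality in (15), followed by (15) itself, gives
$$|\tilde q(t)|+|\dot{\tilde q}(t)|\le C\big(|\tilde q_k|+|\tilde q_k|^\gamma+W\big).$$
Since $\chi$ is bounded in terms of $\mathcal K$ and $R$, this proves (11).

Finally, differentiating (3) gives
$$\ddot q=G\dot H_E^*+\dot GH_E+\dot P\dot q+P(a+\Delta).$$
The reference satisfies the same identity along its own state, with $\dot H_E^d$ in place of $\dot H_E^*$ and $\ddot q^d$ in place of $a+\Delta$. By (7) and the bounds above, $a+\Delta-\ddot q^d=O(\chi^\gamma)$. Subtracting the two identities and using (11) proves (12).

### 6) Necessity and optimality

Take a constant reference $q^d$, and start the robot at rest with $c(0)=c^d$. Set $\dot H_E^*=0$ and $\Delta=0$. Then $w\equiv0$, the motion is tangent to $\mathcal D$, and (11) becomes
$$|\tilde q(t)|+|\dot q(t)|\le C_*|\tilde q(0)|^\gamma\,\mathrm e^{-\gamma\mu t}.$$

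With $\mathcal K=\{q(0),q^d\}$, this motion and its limit connect any two postures of a level set within that level set. So Assumption 1 is necessary.

Now let $\mathcal K$ be a compact neighborhood of $q^d$. If $\kappa\ge1$, Lemma 3 shows that Assumption 2 is necessary and that no exponent above $1/2$ is possible. If $\kappa=0$, Assumption 2 is void, and an exponent above $1$ fails already at $t=0$. ∎
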